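\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\zdd}{z_{\mathrm{DDGFact}^+}}
\newcommand{\zd}{z_{\mathrm{DGFact}^+}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Water-filling and the augmented generalized\\
factorization bound for GMESP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machado, Fampa, Lee and Ponte carried Li's augmented factorization bound over to
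the generalized maximum-entropy sampling problem (GMESP), and proved that raising
the augmentation parameter never weakens the bound. Their proof, like Li's, goes
through majorization and Schur-concavity. We give a short elementary proof that
uses neither. The objective of the relaxation is the value of a water-filling
problem, whose floors are eigenvalues and whose budget is a trace. Augmentation
raises the floors and lowers the budget, so the feasible set shrinks. The same
argument yields an explicit, sharp estimate of the improvement, which is positive
whenever fewer eigenvalues are counted than variables are selected. We also
recover the known criterion for strict improvement and the duality between the
two forms of the bound.
\end{abstract}

\noindent\textbf{Keywords:} maximum-entropy sampling, factorization bound,
water-filling, convex relaxation

\section{Introduction}\label{sec:intro}

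Fix a positive-definite covariance matrix $C$ of order $n$ and integers
$1\le t\le s<n$. Write $C[S,S]$ for the principal submatrix indexed by $S$, and
$\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ for the eigenvalues of a symmetric
matrix. The \emph{generalized maximum-entropy sampling problem} is
\begin{equation}\tag{GMESP}\label{GMESP}
\textstyle z(C,s,t):=\max\left\{\sum_{i=1}^t\log\lambda_i(C[S,S])~:~
S\subset\{1,\ldots,n\},~|S|=s\right\}.
\end{equation}
The case $t=s$ is the maximum-entropy sampling problem (MESP).

Both problems are solved by branch-and-bound (B\&B), for which the bounds obtained
by factoring $C$ are a standard tool. For MESP, \citep{Li} showed that it pays to
factor $C-\psi I$ instead, where $0\le\psi\le\lambda_{\min}(C)$. Recently,
\citep*{MFLP} did the same for \ref{GMESP}, obtaining an upper bound
$\zdd(C,s,t;\psi)$ that is the generalized factorization bound when $\psi=0$.
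Their main theorem \citep[Thm.~19]{MFLP} says that augmentation can only improve
this bound:
\begin{equation}\label{eq:main}
z(C,s,t)\le\zdd(C,s,t;\psi_2)\le\zdd(C,s,t;\psi_1),
\quad\mbox{for }0\le\psi_1\le\psi_2\le\lambda_{\min}(C).
\end{equation}
Our aim is a simpler proof of \eqref{eq:main}.

\medskip
\noindent\textbf{Organization and contributions.}

Our first contribution is that proof. The bound is built from a function $\phi_t$
of \citep{Nikolov}. The proof in \citep{MFLP} needs three things: a modification
of Li's majorization lemma; the Schur-concavity of $\phi_t$, deduced from
Nikolov's duality theory; and the componentwise monotonicity of $\phi_t$, deduced
from a supergradient that comes out of a KKT analysis. We need none of them. In
Section~\ref{sec:water}, we write the objective of the relaxation as the maximum
of $\sum_i\log u_i$ over a simplex that depends on $\psi$. In
Section~\ref{sec:mono}, we observe that these simplices are nested. The only
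inequalities that we take for granted are $\log a\le a-1$ and the monotonicity of
eigenvalues in the semidefinite order.

Our second contribution, also in Section~\ref{sec:mono}, concerns strictness. In
\citep[Thm.~20]{MFLP}, strict improvement is proved under a condition on an
optimal solution of the relaxation. We show that no condition is needed when
$t<s$, and we give a sharp lower bound on the improvement that depends on $C$ only
through its diagonal. We also rederive their condition, which remains relevant
when $t=s$.

Finally, Section~\ref{sec:dual} gives a short proof that the maximization and
minimization forms of the bound agree, so that our results hold for both. That
section is not used in the proof of \eqref{eq:main}. Section~\ref{sec:outlook} is
a brief outlook.

\medskip
\noindent\textbf{Literature.}

For background on MESP, see \citep{FLbook}, and for \ref{GMESP}, see
\citep{LeeLind}. The factorization bound originates with \citep{Nikolov}, and it
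was adapted to \ref{GMESP} by \citep*{PFL}. The case $t=s$ of \eqref{eq:main} is
due to \citep[Thm.~1]{Li}, whose Theorem~3 is the model for the strictness
condition.

The ingredients of our proof are known. Water-filling is classical; see
\citep[Example~5.2]{BV}, and see \citep*{KMSX} for a recent use in a different
spectral design problem. Our eigenvalue comparison and trace computation both
occur in the proof of \citep[Lem.~1]{Li}. The comparison is part~(iii) of that
lemma, which \citep{Li} and \citep{MFLP} use only in their analysis of strict
improvement. Up to scaling, our matrix $A_\psi(x)$ is the matrix of the NLP-Id
bound; see \citep*{AFLLP}.

The closest precedent for Lemma~\ref{lem:water} is \citep{SK}, where $\phi_t(y)$
is expressed as the maximum of $\sum_{i\le t}\log u_i$ over the sorted nonnegative
vectors $u$ that majorize $y$. That description is well suited to proving
concavity. Our point is that componentwise lower bounds and a single budget
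constraint give the same maximum, and that in this form the dependence on $\psi$
can be read off.

\medskip
\noindent\textbf{Further notation.}
The positive-semidefinite and positive-definite cones of order $k$ are
$\mathbb{S}^k_+$ and $\mathbb{S}^k_{++}$, and $A\preceq B$ means that $B-A$ is
positive semidefinite. For symmetric $A$ and $B$, we put $A\bullet B:=\tr(AB)$,
and $\lambda(A)$ lists the eigenvalues of $A$ in nonincreasing order. The vector
$\diag(A)$ is the diagonal of $A$, and $\Diag(x)$ is the diagonal matrix with
diagonal $x$. All components of $\e$ are one, while $\mathbb{I}_t$ consists of $t$
ones followed by zeros. We put $\X:=\{x\in[0,1]^n:\e^\top x=s\}$.

\section{Water-filling for the augmented bound}\label{sec:water}

In this section, we recall the bound and then rewrite its objective.

\begin{definition}[see \citep{Nikolov}]\label{def:phi}
Let $k\ge t$, and let $y_1\ge\cdots\ge y_k\ge0$ with $y_t>0$. Put $y_0:=+\infty$,
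and let $\iota\in\{0,\ldots,t-1\}$ be the index for which
\begin{equation}\label{eq:iota}
\textstyle y_\iota>\bar y\ge y_{\iota+1}\,,\qquad\mbox{where }
\bar y:=\frac1{t-\iota}\sum_{j=\iota+1}^k y_j\,.
\end{equation}
Then $\phi_t(y):=\sum_{i=1}^{\iota}\log y_i+(t-\iota)\log\bar y$.
\end{definition}

Nikolov showed that exactly one such index exists. (For existence, take the least
index satisfying the second inequality in \eqref{eq:iota}, which $t-1$ does. The
failure of that inequality at $\iota-1$ rearranges to $y_\iota>\bar y$. Uniqueness
also follows from Lemma~\ref{lem:water}, whose proof does not use it.)

For $0\le\psi\le\lambda_{\min}(C)$, choose any factorization $C-\psi I=FF^\top$
with $F\in\mathbb{R}^{n\times k}$ and $t\le k\le n$. Put
$M_\psi(x):=F^\top\Diag(x)F$, and put
$\Gamma_t^+(W;\psi):=\phi_t(\lambda(W)+\psi\mathbb{I}_t)$ for
$W\in\mathbb{S}^k_+$ with $\lambda_t(W)+\psi>0$. The bound of \citep{MFLP} is
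\begin{equation}\tag{DDGFact$^+$}\label{DD}
\zdd(C,s,t;\psi):=\max\left\{\Gamma_t^+(M_\psi(x);\psi)~:~x\in\X\right\}.
\end{equation}

Think of $y_1,\ldots,y_t$ as the heights of $t$ floors, and pour over them the
amount $y_{t+1}+\cdots+y_k$ of water. Condition \eqref{eq:iota} says that the water
settles at level $\bar y$, leaving the $\iota$ highest floors dry.

\begin{lemma}[Water-filling]\label{lem:water}
For $y$ as in Definition~\ref{def:phi},
\[
\textstyle\phi_t(y)=\max\left\{\sum_{i=1}^t\log u_i~:~u_i\ge y_i~(i=1,\ldots,t),~~
\sum_{i=1}^t u_i\le\sum_{j=1}^k y_j\right\},
\]
and the only maximizer is
$\hat u:=(y_1,\ldots,y_\iota,\bar y,\ldots,\bar y)^\top\in\mathbb{R}^t$.
\end{lemma}

\begin{proof}
By \eqref{eq:iota}, $\hat u$ is feasible and $\sum_i\hat u_i=\sum_jy_j$. Its
objective value is $\phi_t(y)$. For any other feasible $u$,
\[
\sum_{i=1}^t\log\frac{u_i}{\hat u_i}
~<~\sum_{i=1}^t\frac{u_i-\hat u_i}{\hat u_i}
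~\le~\sum_{i=1}^t\frac{u_i-\hat u_i}{\bar y}~\le~0 .
\]
The first inequality holds because $\log a<a-1$ for $a\ne1$. The second holds term
by term: for $i\le\iota$ we have $u_i\ge\hat u_i>\bar y>0$, and for $i>\iota$ we
have $\hat u_i=\bar y$. The third is the budget constraint.
\end{proof}

To apply the lemma, we identify the floors and the budget. For $x\in\X$ and
$D:=\Diag(x)$, define
\begin{gather}
A_\psi(x):=D^{1/2}CD^{1/2}+\psi(I-D),\qquad
b_\psi(x):=\diag(C)^\top x-(s-t)\psi,\label{eq:Ab}\\
P_\psi(x):=\left\{u\in\mathbb{R}^t~:~u_i\ge\lambda_i(A_\psi(x))~(i=1,\ldots,t),~~
\e^\top u\le b_\psi(x)\right\}.\nonumber
\end{gather}

\begin{proposition}[The objective of \ref{DD}]\label{prop:obj}
Let $x\in\X$ and $0\le\psi\le\lambda_{\min}(C)$. Then
$b_\psi(x)\ge\lambda_t(A_\psi(x))>0$, and
\[
\textstyle\Gamma_t^+(M_\psi(x);\psi)=
\max\left\{\sum_{i=1}^t\log u_i~:~u\in P_\psi(x)\right\}.
\]
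Consequently, $\zdd(C,s,t;\psi)$ does not depend on $F$, and it is at least
$z(C,s,t)$.
\end{proposition}

\begin{proof}
Let $y:=\lambda(M_\psi(x))+\psi\mathbb{I}_t$ and $G:=D^{1/2}F$. The
positive-semidefinite matrices $G^\top G=M_\psi(x)$ and
$GG^\top=D^{1/2}(C-\psi I)D^{1/2}=A_\psi(x)-\psi I$ share their nonzero
eigenvalues, with multiplicities. Hence
\[
\textstyle y_i=\lambda_i(A_\psi(x))\quad(i=1,\ldots,t),\qquad
\sum_{j=1}^k y_j=\tr(GG^\top)+t\psi=b_\psi(x).
\]
Clearly $y_t>0$ if $\psi>0$. If $\psi=0$, then $y_t>0$ because the rank of
$D^{1/2}CD^{1/2}$ is the number of positive components of $x$, which is at least
$s$. So Lemma~\ref{lem:water} gives the formula, in which $F$ does not appear.

Finally, let $x$ be the characteristic vector of $S$. Up to a permutation,
$A_\psi(x)$ is block diagonal with blocks $C[S,S]\succeq\psi I$ and $\psi I$. So
the floors $y_1,\ldots,y_t$ are the $t$ greatest eigenvalues of $C[S,S]$. They form
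a point of $P_\psi(x)$, whose value is that of $S$ in \ref{GMESP}.
\end{proof}

\section{Monotonicity of the augmented bound}\label{sec:mono}

By \eqref{eq:Ab}, increasing $\psi$ can only raise the floors and lower the budget.
So $P_\psi(x)$ shrinks, which already proves \eqref{eq:main}. Keeping track of the
budget gives more.

\begin{theorem}[Monotonicity, with an explicit gain]\label{thm:main}
Let $C\in\mathbb{S}^n_{++}$, $1\le t\le s<n$, and
$0\le\psi_1\le\psi_2\le\lambda_{\min}(C)$. Let $T$ be the sum of the $s$ greatest
diagonal entries of $C$. Then
\begin{equation}\label{eq:gain}
\zdd(C,s,t;\psi_1)-\zdd(C,s,t;\psi_2)
~\ge~t\log\left(1+\frac{(s-t)(\psi_2-\psi_1)}{T-(s-t)\psi_2}\right)~\ge~0 .
\end{equation}
In particular, \eqref{eq:main} holds, and the bound is strictly decreasing in
$\psi$ whenever $t<s$.
\end{theorem}

\begin{proof}
Let $x\in\X$. We have $A_{\psi_2}(x)-A_{\psi_1}(x)=(\psi_2-\psi_1)(I-D)\succeq0$.
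Because $A\preceq B$ implies $\lambda_i(A)\le\lambda_i(B)$ for all $i$ (see
\citep[Sec.~4.3]{HJ}), each floor of $P_{\psi_2}(x)$ is at least the corresponding
floor of $P_{\psi_1}(x)$. The ratio of the two budgets is
\[
\rho:=\frac{b_{\psi_1}(x)}{b_{\psi_2}(x)}
=1+\frac{(s-t)(\psi_2-\psi_1)}{b_{\psi_2}(x)}\ge1 .
\]
So $u\in P_{\psi_2}(x)$ implies that both $u$ and $\rho u$ lie in $P_{\psi_1}(x)$.
By Proposition~\ref{prop:obj},
\begin{equation}\label{eq:pointwise}
\Gamma_t^+(M_{\psi_1}(x);\psi_1)\ge\Gamma_t^+(M_{\psi_2}(x);\psi_2)+t\log\rho .
\end{equation}
Now bound $\rho$ from below using $0<b_{\psi_2}(x)\le T-(s-t)\psi_2$, and maximize
over $x\in\X$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:pointwise} holds at every point of $\X$. So \eqref{eq:gain}
persists at every feasible B\&B subproblem, and under side constraints on $x$.
\end{remark}

The next example shows that \eqref{eq:gain} is sharp for all $n$, $s$ and $t$.

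\begin{example}\label{ex:sharp}
Let $C:=I$, so that $T=s$. For $x\in\X$ and $0\le\psi\le1$, every floor is at most
$1$, and the budget is $b:=T-(s-t)\psi\ge t$. So $(b/t)\e$ lies in $P_\psi(x)$, and
it is optimal by the arithmetic--geometric mean inequality. The bound is therefore
$t\log(b/t)$, and the first inequality in \eqref{eq:gain} is an equation. It is
also an equation for every $C$ when $t=1$, because then Proposition~\ref{prop:obj}
gives the bound $\log(T-(s-1)\psi)$.\hfill$\clubsuit$
\end{example}

For $C=I$ and $t=s$, the bound does not depend on $\psi$. So strict improvement for
MESP does require a hypothesis. The one in \citep[Thm.~20]{MFLP} forces the rising
floors to cut off the old maximizer.

\begin{theorem}[The strictness criterion of \citep{MFLP}]\label{thm:strict}
Let $C\in\mathbb{S}^n_{++}$, $1\le t\le s<n$, and
$0\le\psi_1<\psi_2\le\lambda_{\min}(C)$. Let $x$ be optimal for \ref{DD} at
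$\psi_2$, and let $\iota$ be the index \eqref{eq:iota} of
$\lambda(M_{\psi_1}(x))+\psi_1\mathbb{I}_t$. If $\iota\ge1$ and the $\iota$-th
greatest component of $x$ is less than one, then
$\zdd(C,s,t;\psi_2)<\zdd(C,s,t;\psi_1)$.
\end{theorem}

\begin{proof}
We use the inequality of \citep{Fan}: if $B$ is symmetric and $V$ has $\iota$
orthonormal columns, then $\tr(V^\top BV)\le\sum_{i\le\iota}\lambda_i(B)$.

Let $\hat u$ be the unique maximizer over $P_{\psi_1}(x)$. By
Lemma~\ref{lem:water}, $\hat u_1,\ldots,\hat u_\iota$ are the $\iota$ greatest
eigenvalues of $A_{\psi_1}(x)$. Let the columns of $V$ be corresponding orthonormal
eigenvectors. They cannot all lie in the kernel of $I-D\succeq0$, whose dimension
is less than $\iota$ by hypothesis. Therefore
\[
\sum_{i=1}^{\iota}\lambda_i(A_{\psi_2}(x))\ge\tr(V^\top A_{\psi_2}(x)V)
=\sum_{i=1}^{\iota}\hat u_i+(\psi_2-\psi_1)\tr(V^\top(I-D)V)
>\sum_{i=1}^{\iota}\hat u_i\,.
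\]
So $P_{\psi_2}(x)\subseteq P_{\psi_1}(x)\setminus\{\hat u\}$, and
Proposition~\ref{prop:obj} gives
\[
\zdd(C,s,t;\psi_2)=\Gamma_t^+(M_{\psi_2}(x);\psi_2)
<\Gamma_t^+(M_{\psi_1}(x);\psi_1)\le\zdd(C,s,t;\psi_1).\qedhere
\]
\end{proof}

\section{Duality for DDGFact$^+$}\label{sec:dual}

In \citep{MFLP}, the bound first arises as a minimization problem, and \ref{DD} is
derived from it by a KKT analysis. In this section, we check directly that the two
forms agree, so that no result of that paper is needed for either form.

For $w>0$, let
\begin{equation}\label{eq:h}
h_\psi(w):=\max\{\log a-w(a-\psi)~:~a\ge\psi,~a>0\}.
\end{equation}
The maximizer is $a=\max\{\psi,1/w\}$. Thus $h_\psi(w)$ is $-\log w+\psi w-1$ if
$\psi w<1$, and $\log\psi$ otherwise, as in \citep[Def.~4]{MFLP}. For
$\Theta\in\mathbb{S}^k_{++}$ with eigenvalues $w_1\le\cdots\le w_k$, put
$H(\Theta):=\sum_{i=1}^th_\psi(w_i)$. The minimization form is
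\begin{equation}\tag{DGFact$^+$}\label{DG}
\begin{array}{rl}
\zd(C,s,t;\psi):=\inf&H(\Theta)+\nu^\top\e+\tau s\\[2pt]
\mbox{s.t.}&\diag(F\Theta F^\top)+\upsilon-\nu-\tau\e=0,\\[2pt]
&\Theta\in\mathbb{S}^k_{++},~\upsilon,\nu\in\mathbb{R}^n_+,~\tau\in\mathbb{R}.
\end{array}
\end{equation}

The following identity is the matrix form of \citep[Thm.~10]{MFLP}; for $\psi=0$,
it goes back to \citep{Nikolov}. Like the former, we use von Neumann's trace
inequality (see \citep{Theobald}), which states that
$\Theta\bullet W\ge\sum_{j=1}^kw_j\lambda_j(W)$ for symmetric $W$.

\begin{lemma}[Dual formula]\label{lem:dual}
If $W\in\mathbb{S}^k_+$ and $\lambda_t(W)+\psi>0$, then
\[
\Gamma_t^+(W;\psi)=\min\left\{H(\Theta)+\Theta\bullet W~:~
\Theta\in\mathbb{S}^k_{++}\right\}.
\]
\end{lemma}

\begin{proof}
Let $y:=\lambda(W)+\psi\mathbb{I}_t$, and let $\hat u$ be as in
Lemma~\ref{lem:water}, so that $\hat u_i\ge y_i\ge\psi$ for $i\le t$. Taking
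$a:=\hat u_i$ in \eqref{eq:h} and applying the trace inequality, we get
\begin{align*}
H(\Theta)+\Theta\bullet W
&\textstyle\ge\phi_t(y)-\sum_{i\le t}w_i(\hat u_i-y_i)+\sum_{j>t}w_jy_j\\
&\textstyle\ge\phi_t(y)-w_t\left(\sum_{i\le t}(\hat u_i-y_i)-\sum_{j>t}y_j\right)
=\phi_t(y).
\end{align*}
For equality, write $W=Q\Diag(\lambda(W))Q^\top$ with $Q$ orthogonal, and take
$\Theta:=Q\Diag(w)Q^\top$ with $w_j:=1/\max\{y_j,\bar y\}$, which is nondecreasing
in $j$. The first inequality is then tight, because
$\Theta\bullet W=\sum_jw_j\lambda_j(W)$ and $1/w_i=\hat u_i$ for $i\le t$. So is the
second, because $\hat u_i=y_i$ for $i\le\iota$ and $w_j=w_t$ for $j>\iota$.
\end{proof}

\begin{corollary}[Convexity and strong duality]
\ref{DD} is a convex program whose maximum is attained, and
$\zd(C,s,t;\psi)=\zdd(C,s,t;\psi)$. Hence Theorems~\ref{thm:main}
and~\ref{thm:strict} apply to \ref{DG} as well.
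\end{corollary}

\begin{proof}
Let $L(x,\Theta):=H(\Theta)+\diag(F\Theta F^\top)^\top x$. By Lemma~\ref{lem:dual},
the objective of \ref{DD} is $\min_\Theta L(x,\Theta)$. As a minimum of affine
functions, it is concave and upper semicontinuous on the compact set $\X$. This
gives the first claim.

Lemma~\ref{lem:dual} also gives $H(\Theta)\ge\Gamma_t^+(W;\psi)-\Theta\bullet W$ for
each admissible $W$. Given $\Theta$, let $q_1,\ldots,q_t$ be orthonormal
eigenvectors for $w_1,\ldots,w_t$, and let $a_i:=\max\{\psi,1/w_i\}$. For
$W:=\sum_{i\le t}(a_i-\psi)q_iq_i^\top$, Lemma~\ref{lem:water} gives
$\Gamma_t^+(W;\psi)=\sum_{i\le t}\log a_i$, so equality holds. Thus $H$ is a maximum
of affine functions. It is therefore convex, and so continuous, on the open set
$\mathbb{S}^k_{++}$.

For a continuous concave--convex function on a product of convex sets, the first of
which is compact, the supremum and infimum can be exchanged \citep{Sion}. Hence
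$\zdd(C,s,t;\psi)=\inf_\Theta\max_{x\in\X}L(x,\Theta)$. Replacing the inner linear
program by its dual yields \ref{DG}.
\end{proof}

\section{Outlook}\label{sec:outlook}

The sets $P_\psi(x)$ do not involve the logarithm. Moreover, the tangent-line
argument of Lemma~\ref{lem:water} shows that $\hat u$ remains optimal when $\log$ is
replaced by any differentiable, increasing, concave function on $(0,\infty)$. It
would be interesting to see how much augmentation gains in practice for such
criteria, for instance for $a\mapsto-1/a$, which corresponds to A-optimality.

\end{document}
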